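# On Estimating a Distribution From Noisy Moments in Polynomial Time: A Square-Root Law Under the Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

***Abstract*—A probability mass function $w$ on $k$ points is to be estimated from moments $b=Aw+Z$, where $A$ is known and $Z$ is standard Gaussian noise. A standard estimate minimizes a weighted sum of relative entropy and distortion. We ask whether this estimate, or any other computed from $(A,b)$ in polynomial time, can approach the minimax squared error $R(A)$ for every $A$. Under the planted clique conjecture the answer is no: the best power of $R(A)$ that can be guaranteed, up to powers of $\log k$, is $\sqrt{R(A)}$. The penalty formulation with a suitable polyhedral distortion attains this guarantee. For estimating the moments $Aw$, the penalty formulation comes within a factor $O(\log\log k)$ of the sum of the metric entropy rate and $\log k$. If a bipartite planted clique problem is hard for slightly superpolynomial time, then on some matrices every polynomial-time estimator loses a factor of this order, both against that benchmark and against the minimax risk.**

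***Index Terms*—Computational complexity, convex optimization, inverse problem, maximum entropy, minimax risk, moment constraint, planted clique, relative entropy.**

## I. Introduction

Suppose that a probability mass function $w$ in the simplex $\Delta=\{w\in\mathbb R^k: w\ge0,\ \mathbf 1^Tw=1\}$ is known only through $m$ noisy moments

$$b=Aw+Z,\qquad Z\sim N(0,I_m). \tag{1}$$

Any known nonsingular noise covariance can be absorbed into $A$. Friedlander and Gupta [1] study the estimate that solves

$$\underset{w\in\Delta}{\text{minimize}}\quad \mathcal I(w;q)+\sigma D(Aw-b), \tag{2}$$

where $\mathcal I$ is relative entropy, $q$ is a prior, and $D$ is a convex distortion. They show that the solution has an exponential form, bound its parameters when $D$ is an $\ell_p$ norm, and note that standard solvers apply. This leaves open how accurate the estimate is, and whether another practical method could do better.

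The natural benchmark for a given matrix is its minimax risk

$$R(A)=\inf_{\hat w}\sup_{w\in\Delta}E\|\hat w-w\|^2,$$

where $\|\cdot\|$ is the Euclidean norm and no limit is placed on computation. One might expect this benchmark to be within reach. The parameter set is a simplex and the likelihood is log-concave. Without noise, any feasible point of a linear program is minimax within a factor of four. With noise, each single linear functional of $w$ has a nearly minimax affine estimate [2].

We show that there is nevertheless a computational barrier, and that (2) reaches it.

1) *The mass function.* For every $A$, an instance of (2) has risk $O(\sqrt{R(A)\log k})$ (Section II). Under the planted clique conjecture, every polynomial-time estimator has risk at least $ck^{-1/20}$ on some matrices with $R(A)\le Ck^{-1/10}\log^4k$ (Section III). Under that conjecture the exponent $1/2$ is therefore optimal, and the ratio to the minimax risk can be a power of $k$.

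2) *The moments.* For the loss $\|\hat\theta-Aw\|^2$, problem (2) with squared distortion has risk $O(\rho(A)\log\log k)$, where $\rho(A)$ is the entropy benchmark defined in (3). If bipartite planted clique is hard for polynomial time, then no polynomial-time estimator is within a constant factor of $\rho(A)$, or of the minimax risk, for all $A$. If it is hard for time $\exp((\log n)^{1+\delta})$ for some $\delta>0$, then a factor of order $\log\log k$ is necessary (Section IV).

The lower bounds, Theorems 3.1 and 4.2, are the contribution of this paper. The upper bounds use known methods, and we prove them to show that the lower bounds are tight. Section V extends the lower bounds to regression over the $\ell_1$ ball.

### A. Other Work on Efficient Minimax Estimation

Juditsky and Nemirovski give efficient, nearly minimax estimates for linear inverse problems over a class of sets defined by quadratic constraints [3]. They also introduce polyhedral estimates for general convex sets [4]. Theorem 2.1 is their construction, combined with Donoho's argument [2] and written in the form (2).

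For prediction over the $\ell_1$ ball with an arbitrary design, Zhang [5] gives an efficient estimator that is minimax within a logarithmic factor. The worst case of his estimator is studied further in the recent preprint [6], and we claim no priority for Theorem 4.1. Its proof uses Maurey's sampling argument and is related to the width estimates of Milman and Szarek [7]. For direct observations, Neykov characterizes the minimax rate over bounded convex sets [8] and gives efficient, nearly optimal estimates for some classes of bodies [9].

Computational lower bounds are known for sparse principal components [10], submatrix problems [11], sparse regression [12], [13], and many related models [14]. In these examples the signal has a nonconvex structure. The tradeoffs in [15] concern convex sets over which optimization is expensive. Here the set is the simplex and the maximum likelihood estimate is easy to compute. We know of no earlier lower bound for all efficient estimators, relative to the minimax risk of the given matrix, in this setting.

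Three ingredients are borrowed. The conversion of bits into Gaussian variables is due to Ma and Wu [11]. Hiding a violation of restricted isometry by means of a planted clique appears in [16]. The covering argument of Lemma 4.3 adapts the method of Lifshits and Linde [17], [18] for summation operators on trees.

### B. Definitions

The letters $c$ and $C$ denote positive absolute constants whose values may change. Logarithms are natural unless a base is shown. We take $k\ge16$ and $q=\mathbf 1/k$, so that $0\le\mathcal I(w;q)\le\log k$.

Let $\mathcal N(K,\varepsilon)$ be the least number of Euclidean balls of radius $\varepsilon$ that cover $K$, and put

$$\rho(A)=\log k+\inf_{\varepsilon>0}\{\varepsilon^2+\log\mathcal N(A\Delta,\varepsilon)\}. \tag{3}$$

The infimum is the usual metric entropy rate [19]. Least squares over the centers of a covering shows that

$$M(A):=\inf_{\hat\theta}\sup_{w\in\Delta}E\|\hat\theta-Aw\|^2\le C\rho(A). \tag{4}$$

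An estimator is *efficient* if it is a randomized polynomial-time algorithm with input $(A,b)$. As is customary in reductions of this kind, we treat continuous variables as if they were sampled exactly. The digits that an algorithm reads can be generated with polynomial overhead and negligible error; see [11], [14].

A test *solves* a detection problem if its two error probabilities sum to at most $1/3$ for all large $n$.

*Assumption 1.1 (Planted Clique):* No randomized polynomial-time test solves the problem of distinguishing the random graph $G(n,1/2)$ from the same graph with a clique planted on $\lceil n^{0.45}\rceil$ uniformly chosen vertices.

This is a special case of the standard conjecture, which covers all clique sizes $n^{1/2-\epsilon}$.

The second assumption concerns an $n\times n^{12}$ matrix of signs. Under the null hypothesis its entries are independent and fair. Under the planted hypothesis, a set $S$ of $\lceil n^{1/4}\rceil$ rows is chosen uniformly. Each column, independently with probability $n^{-7}$, then has its entries in $S$ overwritten by $+1$.

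*Assumption 1.2 (Bipartite Planted Clique):* No randomized polynomial-time test solves this problem. The *strong form*, with exponent $\delta\in(0,1]$, excludes tests that run in time $\exp((\log n)^{1+\delta})$.

The polynomial form follows from the bipartite planted clique conjecture of [14], in which each side of the biclique is smaller in order than the square root of the corresponding side of the matrix. To see this, plant $\kappa'=\lceil n^{11/2}\rceil$ columns, keep each column of the matrix with probability $n^5/\kappa'$, and redraw the others. The number of surviving planted columns and the $\mathrm{Binomial}(n^{12},n^{-7})$ law are both within $o(1)$ of $\mathrm{Poisson}(n^5)$ in total variation. For comparison with the strong form, exhaustive search over sets of $O(\log n)$ rows takes time $\exp(O(\log^2n))$.

## II. The Penalty Formulation

Write $\operatorname{osc}(v)=\max_iv_i-\min_iv_i$, and let $e_j$ be the $j$th coordinate vector. For $j=1,\dots,k$, let $h_j\in\mathbb R^m$ minimize the convex function

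$$\operatorname{osc}(A^Th-e_j)+\sqrt{2\log 2k}\,\|h\|.$$

Let $\omega>0$ be the largest of the $k$ minimum values, and let $H$ have columns $h_j$.

*Theorem 2.1 (Square-Root Guarantee):* Let $\hat w$ solve (2) with $D(e)=\|H^Te\|_\infty$ and $\sigma\ge(\log k)/\omega$. Then, for every $A$,

$$\sup_{w\in\Delta}E\|\hat w-w\|^2\le8\omega\le C\sqrt{R(A)\log k}.$$

*Proof:* Put $v=\hat w-w$. Comparing the objective at $\hat w$ and at $w$ gives

$$\|H^TAv\|_\infty\le2\|H^TZ\|_\infty+\omega.$$

Since $v$ is a difference of mass functions, $|v_j-h_j^TAv|\le\operatorname{osc}(A^Th_j-e_j)\le\omega$. Also $E\|H^TZ\|_\infty\le\sqrt{2\log2k}\max_j\|h_j\|\le\omega$. Hence $E\|v\|_\infty\le4\omega$. The first inequality follows from $\|v\|^2\le\|v\|_1\|v\|_\infty\le2\|v\|_\infty$.

For the second, suppose that $w,w'\in\Delta$ and $\|A(w-w')\|\le1$. The two laws of $b$ are at total variation distance at most $1/2$, so the two-point bound gives $R(A)\ge\|w-w'\|^2/8$. Put $\tau=\sqrt{8R(A)}$. The set $V=\Delta-\Delta$ is convex and contains zero, so scaling gives $v_j\le\tau+\tau\|Av\|$ for all $v\in V$. Equivalently,

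$$\max_{v\in V}\ \min_{\|h\|\le\tau}\ (e_j-A^Th)^Tv\le\tau.$$

By the minimax theorem, some $h$ has $\|h\|\le\tau$ and $\operatorname{osc}(e_j-A^Th)\le\tau$. Thus $\omega\le(1+\sqrt{2\log2k})\tau$. □

This estimate is the $\ell_\infty$ exact penalty formulation of [1], applied to the moments $H^TAw$. The proof uses only objective values, so approximate solutions of the convex programs suffice.

## III. A Lower Bound for the Mass Function

*Theorem 3.1 (Square-Root Barrier):* Suppose that Assumption 1.1 holds, and fix $a\in(0,1/20]$. For every efficient estimator $\hat w$ there are infinitely many $k$, each with a $k\times k$ matrix $A$, such that

$$R(A)\le Ck^{-2a}\log^4k\qquad\text{and}\qquad\sup_{w\in\Delta}E\|\hat w-w\|^2\ge ck^{-a}.$$

In particular, for any $\epsilon>0$, no efficient estimator has risk at most $R(A)^{1/2+\epsilon}(\log k)^{O(1)}$ for all $A$.

The proof builds $A$ from one part of a graph and $b$ from another. An estimator that knows the clique can correct for it and achieves a small risk. Any estimator with a comparably small risk reveals the clique.

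### A. Two Standard Tools

Throughout, $\nu=1/\log n$ and $n$ is large.

*Lemma 3.2 (Signs to Gaussians [11]):* There is an efficient random map $\Psi$ from $\{-1,1\}$ to $\mathbb R$ that sends a fair sign to an $N(0,1)$ variable, and for which $\Psi(1)$ is within $e^{-c\log^2n}$ of $N(\nu,1)$ in total variation.

*Proof:* Let $\varphi$ be the standard normal density. Let $f_1$ be the density of $N(\nu,1)$ conditioned on $(-\infty,1/(3\nu)]$. The excluded event has probability at most $e^{-c\log^2n}$. On the remaining set the ratio of the $N(\nu,1)$ density to $\varphi$ is at most $e^{1/3}$, so $f_1\le2\varphi$. Give $\Psi(1)$ the density $f_1$ and $\Psi(-1)$ the density $2\varphi-f_1$. Both can be sampled by rejection from $\varphi$. □

*Lemma 3.3 (Sparse to General Vectors):* If $\|\Xi v\|\le\Lambda\|v\|$ for all $v$ with at most $t$ nonzero entries, then $\|\Xi v\|\le\Lambda(\|v\|+\|v\|_1/\sqrt t)$ for all $v$.

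*Proof:* Sort the entries by decreasing magnitude and split them into blocks of length $t$. The Euclidean norm of each block after the first is at most $t^{-1/2}$ times the $\ell_1$ norm of the preceding block. Sum over the blocks. □

### B. The Matrix

Encode a graph on $n$ vertices by signs $G_{ij}$, with $+1$ for an edge. Set

$$\kappa=\lceil n^{0.45}\rceil,\quad s=n^{2a},\quad d=\lceil sn/\kappa\rceil,\quad n'=\lfloor n/4\rfloor,\quad\gamma=\nu\kappa^2.$$

Then $s\le n^{0.1}$ and $d=O(n^{0.65})$. Fix disjoint vertex sets $V_0,V_1,V_2,V_3$, where $|V_0|=d$ and the others have size $n'$. Define the $d\times n'^2$ matrix

$$B_{l,(i,j)}=G_{li}G_{lj},\qquad l\in V_0,\quad(i,j)\in V_1\times V_2.$$

Let $k=n'^2+d$. Write $w=(x,y)$, with $x$ indexed by $V_1\times V_2$ and $y$ by $V_0$, and define

$$Aw=(\gamma x,\ s^2y-sBx). \tag{5}$$

Under the planted hypothesis, let $S$ be the clique and $S_i=S\cap V_i$. With probability $1-o(1)$,

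$$s/2\le|S_0|\le2s,\qquad\kappa/5\le|S_i|\le\kappa/3\quad(i=1,2,3). \tag{6}$$

In the next two lemmas we condition on such an $S$.

*Lemma 3.4 (Small Minimax Risk):* With probability $1-o(1)$, $R(A)\le C_0s^{-2}\log^4n$, where $C_0$ is an absolute constant.

*Proof:* Let $B^\circ$ be the matrix built in the same way from the graph before the clique is planted. Its rows are independent samples of an orthonormal system bounded by one. For a $d\times p$ matrix of this kind, the Rudelson–Vershynin theorem [20, Theorem 12.31] states that if $d\ge Ct\log^4p$, then with probability at least $1-p^{-\log^3p}$ the inequality $\|B^\circ v\|^2\le2d\|v\|^2$ holds for all $t$-sparse $v$. By Lemma 3.3, with probability $1-o(1)$,

$$\|B^\circ v\|^2\le C\left(d\|v\|^2+\|v\|_1^2\log^4n\right)\quad\text{for all }v. \tag{7}$$

The matrices $B$ and $B^\circ$ differ only where $l\in S_0$ and either $i\in S_1$ or $j\in S_2$. Hence

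$$\|B-B^\circ\|_F^2\le Cs\kappa n. \tag{8}$$

Fix matrices satisfying (7) and (8). We exhibit an estimator, which may depend on $B^\circ$ because $R(A)$ places no limit on computation.

Let $\Pi$ be Euclidean projection onto $\{u\ge0:\mathbf 1^Tu\le1\}$, in the appropriate dimension. For $u$ in this set and any $e$,

$$\|\Pi(u+e)-u\|^2\le e^T(\Pi(u+e)-u)\le2\|e\|_\infty. \tag{9}$$

Split $b=(b_1,b_2)$ and $Z=(Z_1,Z_2)$ as in (5), and put

$$\tilde x=\Pi(b_1/\gamma),\qquad\tilde z=B^\circ\tilde x+(B-B^\circ)b_1/\gamma,\qquad\tilde y=\Pi(b_2/s^2+\tilde z/s).$$

Let $(x,y)\in\Delta$ be arbitrary. By (9), $E\|\tilde x-x\|^2\le C\sqrt{\log n}/\gamma=o(s^{-2})$. Next,

$$\tilde z-Bx=B^\circ(\tilde x-x)+(B-B^\circ)Z_1/\gamma.$$

Since $\|\tilde x-x\|_1\le2$, (7) and (8) give

$$E\|\tilde z-Bx\|^2\le C\left(\frac{d\sqrt{\log n}}\gamma+\log^4n+\frac{s\kappa n}{\gamma^2}\right)\le C\log^4n,$$

because the first and third terms are $O(n^{-1/4}\log^2n)$.

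Finally, $\tilde y=\Pi\big(y+Z_2/s^2+(\tilde z-Bx)/s\big)$. Because $\Pi$ is nonexpansive, (9) gives

$$E\|\tilde y-y\|^2\le Cs^{-2}\left(\sqrt{\log n}+\log^4n\right).\qquad\square$$

### C. The Data

Define

$$b^*=\big((\Psi(G_{ij}))_{(i,j)\in V_1\times V_2},\ Z'\big),$$

where $\Psi$ is applied independently to each entry and $Z'\sim N(0,I_d)$ is new. No edge used in $b^*$ is used in $A$.

*Lemma 3.5 (Simulated Data):* There is a $w=(x,y)\in\Delta$, depending only on $S$, with the following properties:

1) $y=(p/s)\mathbf 1_{S_0}$ for some $p\ge1/25$;
2) the expected total variation distance between $N(Aw,I)$ and the conditional law of $b^*$ given $A$ is $o(1)$.

*Proof:* Let $x^0=\kappa^{-2}\mathbf 1_{S_1\times S_2}$. By (6), its total mass $p$ lies in $[1/25,1/9]$. Put $y=(p/s)\mathbf 1_{S_0}$, which has mass at most $2/9$. Let $x^1=\mathbf 1/n'^2$, and put $x=x^0+tx^1$, with $t\in[0,1]$ chosen so that $w\in\Delta$.

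By Lemma 3.2, the conditional law of $b^*$ is within $o(1)$ of $N(\theta^*,I)$, where $\theta^*=(\gamma x^0,0)$. The total variation distance between $N(\theta^*,I)$ and $N(Aw,I)$ is at most the norm of

$$Aw-\theta^*=\big(t\gamma x^1,\ s(sy-Bx^0)-stBx^1\big).$$

We bound its three parts.

First, $\|\gamma x^1\|^2=\gamma^2/n'^2=o(1)$.

Second, for $l\in S_0$ we have $(Bx^0)_l=p=sy_l$. For $l\notin S_0$ we have $y_l=0$ and $E(Bx^0)_l^2=|S_1||S_2|\kappa^{-4}\le\kappa^{-2}$. Thus

$$E\|s(sy-Bx^0)\|^2\le s^2d/\kappa^2=O(n^{-0.05}).$$

Third, $(Bx^1)_l$ is a product of two independent averages of signs, each with second moment at most $(\kappa/n')^2+1/n'=O(1/n)$. Hence $E\|sBx^1\|^2=O(s^2d/n^2)=o(1)$. □

### D. Proof of Theorem 3.1

Put $c_0=1/50000$. Suppose that, for all large $n$, an efficient estimator has risk at most $c_0/s$ on every $k\times k$ matrix with $R(A)\le C_0s^{-2}\log^4n$. We construct a test for the clique.

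Run the estimator on $(A,b^*)$, and let $\hat y$ be the second block of its output. Put $\hat u=\hat y/\|\hat y\|$, or $\hat u=0$ if $\hat y=0$. Declare that a clique is present if

$$\max_{j\in V_3}\sum_{l\in V_0}\hat u_lG_{lj}\ge\log n.$$

Under the null hypothesis these signs are independent of $\hat u$. By Hoeffding's inequality the error probability is at most $ne^{-(\log n)^2/2}=o(1)$.

Under the planted hypothesis, the vector $y$ of Lemma 3.5 satisfies $\|y\|^2\ge1/(1250s)$. Lemmas 3.4 and 3.5 and Markov's inequality show that, with probability at least $0.9-o(1)$,

$$\|\hat y-y\|^2\le10c_0/s\le\|y\|^2/4.$$

On this event $\hat u^Ty\ge(\sqrt3/2)\|y\|$, so that $\sum_{l\in S_0}\hat u_l\ge\sqrt s/2$. Take any $j\in S_3$. Then $G_{lj}=1$ for $l\in S_0$. Given $S$ and $\hat u$, the sum over the other $l$ has mean zero and variance at most one. The test therefore detects the clique with probability at least $0.9-o(1)$, contrary to Assumption 1.1.

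The supposition thus fails for infinitely many $n$. Since $k$ is of order $n^2$ and $s$ is of order $k^a$, the theorem follows. □

## IV. Estimating the Moments

We now estimate $\theta=Aw$. The barrier is much smaller for this problem, but it is still unbounded.

### A. The Two Bounds

*Theorem 4.1 (Guarantee for the Moments):* Let $\hat w$ solve (2) with $D(e)=\|e\|^2$ and any $\sigma\ge1$. Then, for every $A$,

$$\sup_{w\in\Delta}E\|A\hat w-Aw\|^2\le C\rho(A)\log\log k.$$

*Proof:* Put $r=\rho(A)$ and $K=A\Delta-Aw$, so that $\mathcal N(K,\sqrt r)\le e^r$.

Choose points of $K$ one at a time, each at distance more than $30r$ from the span of the earlier ones. If $t=\lceil r\rceil$ points could be chosen, they would form with the origin a simplex in $K$ of $t$-dimensional volume at least $(30r)^t/t!\ge15^t$. The covering bounds this volume by $e^r(2\pi er/t)^{t/2}<12^t$. The process therefore stops at a subspace of dimension at most $r$. If $P$ is the projection onto its orthogonal complement, then $PK$ lies in the ball of radius $30r$ about zero.

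Call the vectors $P(Ae_j-Aw)$ *generators*, and put $n_0=\lceil r/\log k\rceil$. Let $\mathcal F\subset PK$ consist of a $\sqrt r$-net of at most $e^r$ points together with all averages of $n_0$ generators, repetitions allowed. Then $|\mathcal F|\le e^{3r}$. Let $\pi$ map each point of $PK$ to a nearest point of $\mathcal F$. Let $\mathcal E$ be the set of errors $z-\pi(z)$, where $z$ is a midpoint of two points of $\mathcal F$. It has at most $e^{6r}$ elements, each of norm at most $\sqrt r$.

Fix $x\in K$. Let $X_0$ be an average of $n_0$ independent random generators, each with mean $Px$. Define $X_{i+1}=\pi((X_i+X_i')/2)$, where $X_i'$ is an independent copy of $X_i$. The numbers $s_i=(E\|X_i-EX_i\|^2)^{1/2}$ satisfy

$$s_0\le30\sqrt{r\log k},\qquad s_{i+1}\le s_i/\sqrt2+\sqrt r.$$

For $L=\lceil\log_2\log k\rceil$ this gives $s_L\le34\sqrt r$. Moreover, $Px-EX_L$ is a sum of $L$ points of the convex hull of $\mathcal E$. Hence $E\|X_L\|\le\|x\|+(L+34)\sqrt r$.

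Let $U$ be the largest value of $|Z^Tv|/\|v\|$ over nonzero $v\in\mathcal F\cup\mathcal E$ (zero if there are none), and let $U'=\|(I-P)Z\|$. We have shown that, for all $x\in K$,

$$Z^Tx\le(U+U')\|x\|+(2L+34)\sqrt r\,U.$$

Comparing objective values shows that $x=A(\hat w-w)$ satisfies $\|x\|^2\le2Z^Tx+\log k$. Therefore

$$\|x\|^2\le4(U+U')^2+4(2L+34)\sqrt r\,U+2\log k.$$

Take expectations, using $EU^2\le Cr$ and $EU'^2\le r$. □

*Theorem 4.2 (Barrier for the Moments):* Let $\hat\theta$ be any efficient estimator.

1) Under Assumption 1.2, the ratio of $\sup_{w\in\Delta}E\|\hat\theta-Aw\|^2$ to $\rho(A)$ is unbounded over matrices $A$.
2) Under the strong form with exponent $\delta$, there are matrices with arbitrarily large $k$ for which
$$\sup_{w\in\Delta}E\|\hat\theta-Aw\|^2\ge c\delta\,\rho(A)\log\log k.$$

By (4), both statements also hold with the minimax risk $M(A)$ in place of $\rho(A)$.

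The proof arranges the columns of $A$ in a forest of depth $J$ and hides one direction at each level. The entropy of the whole forest is of the same order as that of a single level, whereas the errors from missing the hidden directions add over the levels.

### B. The Construction

Let $n$ be large and $2000\le J\le\log_2\log n$. In the rest of this section,

$$d=n+1,\qquad r=d/J,\qquad N=n^3,\qquad\beta^2=r/8,$$

and, for $l=1,\dots,J$,

$$\eta_l=20\cdot2^l\log n,\qquad\alpha_l^2=\frac{r^2}{d\eta_l},\qquad\mu_l^2=\frac{\beta^2}{\alpha_l^2}=\frac{J\eta_l}8.$$

Form a forest with $N$ roots at level zero, in which each node at level $l-1$ has $e^{\eta_l}$ children. Level $l$ has at most $e^{2\eta_l}$ nodes. Each node $v$ other than a root will carry a vector $g_v\in\mathbb R^d$. The matrix $A$ has one column for each leaf. If the path to the leaf is $v_1,\dots,v_J$, the column is

$$(\alpha_1g_{v_1},\dots,\alpha_Jg_{v_J})\in\mathbb R^{Jd}.$$

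For $i=0,\dots,J$, define a law $P_i$ of $(A,b)$ as follows.

1) Draw independent uniform unit vectors $u_1,\dots,u_J\in\mathbb R^d$. The $l$th block of $b$ is $b_l=\beta u_l+Z_l$, with independent $Z_l\sim N(0,I_d)$.
2) Call the roots *active*. For $l=1,\dots,i$, each active node at level $l-1$ independently *marks* a uniform random set of its children, of size $\mathrm{Binomial}(n^8,n^{-7})$. One marked child, chosen uniformly, becomes active. If none is marked, the first child becomes active. No node beyond level $i$ is marked.
3) For $v$ at level $l$, put $g_v=\xi_v+\mu_lu_l$ if $v$ is marked, and $g_v=\xi_v$ otherwise. The $\xi_v$ are independent $N(0,I_d)$ vectors.

A standard Gaussian $d\times t$ matrix with $t\le d$ has operator norm at most $6\sqrt d$, except with probability $e^{-8d}$. For $t=\lceil d/\eta_l\rceil$, level $l$ has at most $e^{4d}$ sets of $t$ nodes. By a union bound and Lemma 3.3, with probability $1-o(1)$,

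$$\Big\|\sum_vf_v\xi_v\Big\|\le6\left(\sqrt d\,\|f\|+\sqrt{\eta_l}\,\|f\|_1\right) \tag{10}$$

for every $l$ and every vector $f$ indexed by level $l$.

*Lemma 4.3 (Small Entropy):* If (10) holds, then $\rho(A)\le C_1r$ for an absolute constant $C_1$.

*Proof:* For $w\in\Delta$, let $f_v$ be the mass of the leaves descending from $v$. The $l$th block of $Aw$ is

$$\alpha_l\sum_{v\text{ at level }l}f_v\xi_v+\beta t_lu_l,$$

where $t_l\in[0,1]$ is the mass of the marked nodes at that level.

Call a node at level $l\ge1$ *heavy* if $f_v\ge\eta_l/r$, and *light* otherwise. Children of light nodes are light. We approximate $Aw$ by replacing $f_v$ with zero at light nodes, rounding $f_v$ down to a multiple of $n^{-2}$ at heavy nodes, and rounding each $t_l$ down to a multiple of $1/J$.

We first bound the error. Let $e^l$ be the change in $f$ at level $l$, so that $\|e^l\|_1\le1$. By (10), the squared error from changing $f$ is at most

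$$72\sum_{l=1}^J\left(\frac{r^2}{\eta_l}\|e^l\|^2+\frac{r^2}d\right)=72\left(r+\sum_{l=1}^J\frac{r^2}{\eta_l}\|e^l\|^2\right).$$

Heavy nodes contribute at most $\sum_lr^2/(n^2\eta_l)\le1$ to the last sum. The contribution of light nodes is the average, over paths drawn from $w$, of

$$\sum_{l:\ v_l\text{ light}}\frac{r^2f_{v_l}}{\eta_l}.$$

If $l_0$ is the first light level on a path, then $f_{v_l}<\eta_{l_0}/r$ for all $l\ge l_0$. This sum is therefore at most $r\sum_{l\ge l_0}\eta_{l_0}/\eta_l\le2r$. Rounding the $t_l$ causes a squared error of at most $\beta^2/J$. The total error is at most $C\sqrt r$.

We next count the approximations. The heavy set is determined by those of its nodes that have no heavy child. These nodes have disjoint sets of leaves, so their values $\eta_l$ sum to at most $r$. The number of node sets with this property is at most

$$e^{3r}\prod_{l=1}^J(1+e^{-3\eta_l})^{e^{2\eta_l}}\le e^{3r+1}.$$

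There are at most $\sum_lr/\eta_l\le2r/\eta_1$ heavy nodes, so their rounded masses can be chosen in at most $(n^2+1)^{2r/\eta_1}\le e^r$ ways. The rounded $t_l$ can be chosen in $(J+1)^J\le e^r$ ways. Hence $\log\mathcal N(A\Delta,C\sqrt r)\le6r$. Finally, $\log k\le2\eta_J\le r$. □

### C. Simulating One Level

The data $b_l$ are correlated with the hidden direction $u_l$, and a reduction must produce them without knowing that direction. We do this by adding one coordinate, along which the correlation is placed, and then concealing it by a rotation.

*Lemma 4.4 (Simulation):* Fix $i\in\{1,\dots,J\}$. From $n^{11}$ columns of the matrix in Assumption 1.2 one can generate a pair $(A,b)$, in time polynomial in $k$, whose law is within $O(1/n)$ in total variation of

1) $P_{i-1}$, under the null hypothesis;
2) $P_i$, under the planted hypothesis, conditionally on any row set $S$.

*Proof:* Generate all levels other than $i$, with their blocks of $b$, as in $P_{i-1}$. They have the same law under $P_i$. In particular, the $N$ active nodes at level $i-1$ are known.

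Apply $\Psi$ to every entry of the given columns. Up to a total variation error of $o(1/n)$, each resulting column $W$ is $N(\mu_*u',I_n)$ if it was overwritten and $N(0,I_n)$ otherwise. Here $u'=\mathbf 1_S/\sqrt{|S|}$ is unknown and $\mu_*=\nu\lceil n^{1/4}\rceil^{1/2}$ is known.

Draw $b^\circ\sim N(\beta e_1,I_d)$, and put

$$\chi=\frac{e_1^Tb^\circ}{\|b^\circ\|},\qquad\lambda=\frac{\mu_i\sqrt{1-\chi^2}}{\mu_*}.$$

We have $\lambda\le1$, since $\mu_i$ is at most a power of $\log n$. Replace each $W$ by

$$\left(\mu_i\chi+\zeta,\ \lambda W+\sqrt{1-\lambda^2}\,W'\right)\in\mathbb R^d, \tag{11}$$

with new standard normal $\zeta\in\mathbb R$ and $W'\in\mathbb R^n$.

Split these vectors into $N$ groups of $n^8$. Give each active node one group, and assign its vectors to distinct children chosen uniformly. Give every other node at level $i$ a new $N(0,I_d)$ vector, and set $b_i=\|b^\circ\|e_1$. Finally, apply one Haar-distributed orthogonal matrix $O$ to $b_i$ and to all vectors at level $i$.

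To identify the law, regard the children that receive overwritten columns as marked. Put $u_i=O(\chi,\sqrt{1-\chi^2}\,u')$, where under the null hypothesis $u'$ is any fixed unit vector. The pair $(u_i,b_i)$ has a rotation-invariant law and the same Gram matrix as $(e_1,b^\circ)$. It therefore has the law required in $P_i$ and $P_{i-1}$. By (11), the marked vectors have the required law $N(\mu_iu_i,I_d)$.

The only discrepancy is that, before rotation, the unmarked vectors of the form (11) have mean $z=\mu_i\chi$ in their first coordinate. We show that this is statistically invisible.

Except with probability $o(1/n)$, $|e_1^Tb^\circ|\le2\beta$ and $\|b^\circ\|^2\ge d/2$. Then $z^2\le8\mu_i^2\beta^2/d=\eta_i/8$. Condition on such a $b^\circ$ and on the marked nodes. For each active parent, the shifted children form a uniform subset $T$ of size $M_0\le n^8$ among its $M_1\ge e^{\eta_i}/2$ unmarked children. Let $T'$ be an independent copy of $T$. The chi-square divergence of the joint law of the unmarked children from the standard Gaussian law is

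$$Ee^{z^2|T\cap T'|}-1\le\left(1+\frac{M_0}{M_1}e^{z^2}\right)^{M_0}-1\le\exp\left(2n^{16}e^{-7\eta_i/8}\right)-1.$$

The first inequality is Hoeffding's comparison of sampling with and without replacement [21]. Since $\eta_i\ge40\log n$, the divergence is $O(n^{-19})$. Summing the total variation distances over the $n^3$ active parents gives $o(1/n)$. □

### D. Proof of Theorem 4.2

Let $J=J(n)$. Suppose that, for all large $n$, the estimator has risk at most $Jr/1000$ on every matrix of the above size with $\rho(A)\le C_1r$.

Define a test $\mathcal T$ of $(A,b)$. Run the estimator, and normalize each nonzero block $\hat\theta_l$ to a unit vector $\hat u_l$. Accept if, for some such $l$, the average of the $N$ largest numbers $\hat u_l^Tg_v$ at level $l$ is at least $\mu_l/2$.

Under $P_0$, (10) bounds every such average by $6(\sqrt{d/N}+\sqrt{\eta_l})\le7\sqrt{\eta_l}$. This is less than $\mu_l/2$ because $J\ge2000$. Hence $P_0(\mathcal T\text{ accepts})=o(1)$.

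Under $P_J$, with probability $1-o(1)$ every active node other than a root is marked. Let $w$ be uniform on the $N$ active leaves. The $l$th block of $Aw$ is then $\beta u_l+\alpha_l\bar\xi_l$, where $\bar\xi_l$ is the average of $\xi_v$ over the active nodes at level $l$. We have

$$E\sum_l\|\alpha_l\bar\xi_l\|^2=\sum_l\frac{r^2}{\eta_lN}=O(1/n).$$

Thus, conditionally on everything except $Z_1,\dots,Z_J$, the law of $b$ is on average within $o(1)$ of $N(Aw,I)$. By Lemma 4.3 and Markov's inequality, with probability at least $0.9-o(1)$,

$$\sum_l\|\hat\theta_l-\beta u_l\|^2\le\left(\sqrt{Jr/100}+1\right)^2\le J\beta^2/4.$$

Some $l$ then has $\|\hat\theta_l-\beta u_l\|\le\beta/2$, and so $\hat u_l^Tu_l\ge\sqrt3/2$. The average of $\hat u_l^Tg_v$ over the active nodes at this level is at least $(\sqrt3/2)\mu_l-\|\bar\xi_l\|$. Since $E\sum_l\|\bar\xi_l\|^2=Jd/N=o(1)$, we obtain $P_J(\mathcal T\text{ accepts})\ge0.9-o(1)$.

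We finish with a hybrid argument. Split the matrix of Assumption 1.2 into $n$ batches of $n^{11}$ columns. For each batch, choose $i$ uniformly from $\{1,\dots,J\}$, apply Lemma 4.4, and run $\mathcal T$. The outcomes are independent under the null hypothesis, and independent given $S$ under the planted hypothesis. The acceptance probability in the planted case exceeds that in the null case by at least

$$\frac1J\sum_{i=1}^J\big[P_i(\mathcal T\text{ accepts})-P_{i-1}(\mathcal T\text{ accepts})\big]-O(1/n)\ge\frac1{2J}.$$

Repeat the procedure on a newly generated null matrix. Declare the input planted if its acceptance frequency is larger by at least $1/(4J)$. By Hoeffding's inequality, both error probabilities are at most $2e^{-cn/J^2}=o(1)$. The running time is $k^{O(1)}=\exp(O(2^J\log n))$.

Whenever Assumption 1.2 excludes this running time, the supposition is false. For infinitely many $n$, some matrix then has worst-case risk greater than

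$$\frac{Jr}{1000}\ge\frac{J\rho(A)}{1000C_1}.$$

(Part 1) Take $J$ to be an arbitrarily large constant. The running time is polynomial in $n$.

(Part 2) Take $J=\lfloor(\delta/2)\log_2\log n\rfloor$. For large $n$ the running time is less than $\exp((\log n)^{1+\delta})$, and

$$\log\log k\le\log(40\cdot2^J\log n)\le CJ/\delta.\qquad\square$$

## V. Extensions

### A. Regression Over the $\ell_1$ Ball

Theorems 3.1 and 4.2 remain true, under the same assumptions, when $\Delta$ is replaced throughout by the unit $\ell_1$ ball. The hard parameters lie in that ball, so only the bounds on the benchmarks need to be checked.

In Lemma 3.4, let $\Pi$ project onto the $\ell_1$ ball; inequality (9) is unchanged. The covering argument in Lemma 4.3 applies to every nonnegative vector of mass at most one, and each point of the ball is a difference of two such vectors.

In particular, under Assumption 1.2, the logarithmic factor in Zhang's guarantee [5] cannot be reduced to a constant by any efficient estimator.

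### B. Scope of the Bounds

The lower bounds concern the worst matrix, and they count the time spent examining $A$. They do not exclude efficient minimax estimates for special matrices, or after unlimited preprocessing of $A$. Indeed, the estimator in Lemma 3.4 is fast once $B^\circ$ is known.

The upper bounds use only that the entropy term lies between $0$ and $\log k$. They show that (2) attains the optimal guarantees, but they do not single out relative entropy among bounded convex regularizers.

Two questions remain open: the exact power of $\log k$ between Theorems 2.1 and 3.1, and whether Theorem 4.2 follows from hardness of the ordinary planted clique problem.
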